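# Two-Sample Testing for Unaligned Random Graphs under Non-Constant Nulls

Claude

*Autonomous unpublished manuscript*

## Abstract

When graphs share no vertices, a difference that would be obvious after alignment can take many samples to detect. Dan (2026) showed that separating an Erdős–Rényi graph from a planted bisection with per-graph signal-to-noise ratio $t$ takes $m\asymp t^{-3}$ graphs per group, and left non-constant nulls and general differences open. We treat all differences that are invisible at first and second order, and all null graphons that are inner products of bounded features in a Hilbert space. Neither needs to have finite rank. As the graphs grow and $t\to0$, the optimal sample size is $(1+o(1))\,2(z_\alpha+z_\beta)^2/(I_kt^k)$, where $k\in\{3,4\}$ is the order at which the difference becomes visible and $I_k$ is explicit. Aligned samples need order $t^{-1}$ graphs. A lower bound of order $t^{-k}$ holds for every null, graph size and density. The upper bound needs a condition on the null: it fails for a graphon whose eigenvalues are $r$-summable for every $r>1$.

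## 1 Introduction

Networks collected on different sets of individuals cannot be compared edge by edge. In a graphon model each network has its own unobserved latent positions, and a two-sample test must separate a change in the graphon from the random variation of these positions.

Dan (2026, Theorem 1) measured the cost of this for a constant null and a planted bisection: order $t^{-3}$ graphs without alignment, against $t^{-1}$ with it. That paper also obtains $t^{-4}$ for one rank-two difference. For non-constant nulls it proves no lower bound, and it conjectures that the rate $t^{-3}$ persists for degree-preserving differences orthogonal to a null of finite rank. This leaves two questions: *which differences have these slow rates*, and *how much information is lost because the null edge probabilities are themselves unobserved*?

We answer both, and in doing so extend that theorem in the null, in the difference and in precision.

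- **Hidden differences (Proposition 1).** A difference is invisible at orders one and two exactly when it averages to zero over vertices that the null treats as identical. This condition, and not orthogonality to the null, is the one the conjecture needs.
- **Sample complexity (Theorem 1).** For all such differences we prove a lower bound of order $t^{-3}$ or $t^{-4}$ under every null. Under dot-product nulls we find the optimal sample size with its leading constant.
- **An explicit test (Proposition 2).** Cycle counts of a spectrally shrunken adjacency matrix attain the rate without knowledge of the null, provided $\operatorname{tr}H^k\ne0$ for the difference $H$.
- **Role of the assumptions (Theorem 2).** Just outside the trace class, the sample size can diverge at fixed $t$. A difference visible at second order can require order $n/t^2$ graphs on $n$ vertices.

Expanding a likelihood ratio in cycles goes back, for block models, to Mossel et al. (2015) and Banerjee (2018). Comparing a computable cycle count with an oracle one is the approach of Jin et al. (2021, 2023, 2025) for one graph from a finite-rank model. The aligned test and the vertex splitting used below are those of Dan (2026). Our main new tool is an oracle comparison that fits no model and allows infinite rank (Lemma A.4).

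## 2 Setup

**Graphons and differences.** A graph $G\sim\mathbb G(n,W)$ has i.i.d. uniform latent positions $U_1,\dots,U_n\in[0,1]$ and, given these, independent edges $A_{ij}\sim\operatorname{Bern}(W(U_i,U_j))$. Any standard atomless probability space may replace $[0,1]$. The null is a graphon with $0<W<1$, and $q=W(1-W)$ pointwise.

A *difference* is a symmetric kernel $H\neq0$ with $H/q$ bounded, scaled so that $h=H/\sqrt q$ satisfies $|h|\le1$. If $W$ stays away from $0$ and $1$, every non-zero bounded symmetric kernel is a multiple of a difference. For $0\le\delta\le1/\|H/q\|_\infty$ put
$$P_\delta=\mathbb G(n,W+\delta H),\qquad t=n\delta^2 .$$
For $W\equiv p$ and $h=s\otimes s$, with $s$ a balanced sign function, these are the model and the parameter $t$ of Dan (2026). We write $T_W,T_H$ for the integral operators and $\operatorname{tr}H^k=\operatorname{tr}T_H^k$.

**Unaligned and aligned testing.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The data are independent graphs $G_1,\dots,G_m\sim P$ and $G_1',\dots,G_m'\sim Q$. A test has *errors $(\alpha,\beta)$* if its level is at most $\alpha$ under every graphon null $P=Q$ and its power at $(P_\delta,P_0)$ is at least $1-\beta$. Let $m^*_{\rm un}$ be the least $m$ for which such a test exists. Let $m^*_{\rm al}$ be the same number when all $2m$ graphs share their latent positions. We write $z_\alpha$ for the upper $\alpha$-quantile of $\mathcal N(0,1)$ and $c_{\alpha\beta}=\log(1+4(1-\alpha-\beta)^2)$.

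**Dot-product nulls.** We call $W$ a *dot-product graphon* if
$$W(x,y)=\langle\phi(x),\psi(y)\rangle\quad\text{a.e.},\qquad \|\phi(x)\|,\ \|\psi(y)\|\le\Gamma<\infty, \tag{1}$$
for measurable maps $\phi,\psi$ into a separable real Hilbert space. The class contains all graphons of finite rank, such as degree-corrected and mixed-membership block models. It contains the continuous positive semidefinite graphons, by Mercer's theorem. It also contains all Hölder graphons of exponent above $1/2$, by expanding $W(\cdot,y)$ in a Sobolev-weighted cosine basis. Under (1), $T_W$ is a product of two Hilbert–Schmidt operators, so its eigenvalues are summable.

**Order of visibility.** The homomorphism density of a simple graph $F$ expands as
$$\hom(F,W+\delta H)=\sum_{S\subseteq E(F)}\delta^{|S|}\,\mathbb E\prod_{ij\in S}H(U_i,U_j)\prod_{ij\in E(F)\setminus S}W(U_i,U_j). \tag{2}$$
Following Dan (2026), the *order* of $H$ is the least $|S|\ge1$ for which some $F$ has a non-zero term.

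The *type* of a position $x$ is $X(x)=W(x,\cdot)\in L^2[0,1]$, and $X_i=X(U_i)$. We call $H$ *hidden* if
$$\mathbb E[H(U_1,U_2)\mid U_1,X_2]=0\quad\text{a.s.}$$
Under a constant null this says that $H$ preserves degrees.

A *rooted density* is a function on $[0,1]^k$ obtained from the integral $\hom(F,W)$ by fixing the positions of $k$ pairwise non-adjacent vertices of $F$. Let $\mathcal I_k$ be the completed $\sigma$-field generated by these functions, and set
$$\bar h_k=\mathbb E\big[h(U_1,U_2)h(U_2,U_3)\cdots h(U_k,U_1)\,\big|\,\mathcal I_k\big],\qquad I_k=\frac{\mathbb E\,\bar h_k^2}{2k}. \tag{3}$$

**Proposition 1 (Hidden differences).** *Let $W$ be any null and $H$ any difference.*

*(i) $H$ has order at least $3$ if and only if it is hidden. In that case $I_4>0$, and the order is $3$ if $I_3>0$ and $4$ otherwise.*

*(ii) If $H$ is not hidden, then $m^*_{\rm un}\le1+C/(n\delta^4)$ for all large $n$ and small $\delta$, where $C=C(W,H,\alpha,\beta)$.*

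## 3 Sample complexity under a non-constant null

**Theorem 1 (Unaligned and aligned sample complexity).** *Let $H$ be a hidden difference, of order $k\in\{3,4\}$.*

*(i) Unaligned, lower bound. For every null $W$, every $n$ and $0<t\le1/4$,*
$$\chi^2(P_\delta\,\|\,P_0)\le\tfrac12(4t)^k,\qquad m^*_{\rm un}\ge\frac{2c_{\alpha\beta}}{(4t)^{k}} .$$

*(ii) Unaligned, exact constant. Fix a dot-product null $W$ and the difference $H$. As $n\to\infty$ and $t\to0$, at any relative speed,*
$$m^*_{\rm un}=(1+o(1))\,\frac{2(z_\alpha+z_\beta)^2}{I_k\,t^k}.$$
*This is attained by a test that has level at most $\alpha$ whenever $P=Q$, for any common law.*

*(iii) Aligned. For every null, $m^*_{\rm al}\ge(1-\alpha-\beta)/(4t)$. Also $m^*_{\rm al}\le C/t$ for $t\le1$ and $n\ge n_0$, where $C$ and $n_0$ depend on $W,H,\alpha,\beta$.*

The lower bounds in (i) and (iii) hold even for tests that know $W$, $H$ and $\delta$. Their constants do not depend on the model, so they cover sparse graphs.

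**Corollary 1.** *Under a dot-product null, for a difference of order $k\in\{3,4\}$, all large $n$ and all small $\delta$,*
$$m^*_{\rm un}\asymp\max\{1,t^{-k}\},\qquad\text{and}\qquad m^*_{\rm un}/m^*_{\rm al}\asymp t^{1-k}\ \text{ if } t\le1 .$$
*One graph per group suffices once $t$ exceeds a constant. All constants depend only on $W,H,\alpha,\beta$.*

**Examples.** Let $W$ be a dot-product graphon bounded away from $0$ and $1$. Add $\varepsilon\sigma_i\sigma_j$ to its edge probabilities, where the $\sigma_i$ are uniform signs independent of everything else. Then
$$m^*_{\rm un}\sim\frac{12(z_\alpha+z_\beta)^2}{n^3\varepsilon^6\,\hom(K_3,1/q)} .$$
For $W\equiv p$ this is $12(z_\alpha+z_\beta)^2/t^3$. For a constant null, part (ii) in fact holds at every density with $np(1-p)\ge1$ (Remark A.6). Dan (2026) remarks that the two-sample triangle test needs twice as many graphs as the best test that knows the null. Part (ii) shows that no two-sample test avoids this factor.

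Symmetries of the null can change the exponent. Take a two-block null with one edge probability inside the blocks and another between them. Let $H$ be proportional to $s_1\otimes s_1-s_2\otimes s_2$, where $s_a$ is a balanced sign function supported on block $a$. If the blocks have different sizes, the degree function identifies them, so $I_3>0$ and the rate is $t^{-3}$. If they have equal sizes, swapping them fixes every rooted density and negates the triangle product in (3). Then $I_3=0$ and the rate is $t^{-4}$.

**The finite-rank conjecture.** For a null of finite rank, $H$ is hidden when $T_H$ annihilates every *polynomial* in the eigenfunctions with non-zero eigenvalue. The conjecture of Dan (2026, Appendix A.7) assumes this only in degree at most one. By Proposition 1(ii) that is too weak, since at fixed $n$ a difference that is not hidden needs only $O(\delta^{-4})$ graphs. For instance, $W=0.3+0.4xy$ has no hidden differences at all. A computation with double stars in that paper already points to this obstruction. Corollary 1 proves the corrected statement.

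**Proof idea.** Revealing the types turns the null into a product measure. A hidden difference stays centred given the types, so the likelihood ratio starts with a weighted sum over $k$-cycles of the residuals $A_{ij}-W(U_i,U_j)$. A graph can depend on the weights only through their projection (3). The harder step is to show that this projected sum can be recovered from the graph, although the residuals are unobserved. The statistics of the next section do this.

## 4 Shrunken cycle statistics

Take disjoint vertex sets $V_1,\dots,V_k$ of size $N$, with $V_{k+1}=V_1$. Let $\mathsf A_a=N^{-1/2}(A_{ij})_{i\in V_a,\,j\in V_{a+1}}$. For $L\ge1$ define
$$g(B)=(I+BB^\top/L)^{-1}B,\qquad \widehat Y(G)=\operatorname{tr}\big[g(\mathsf A_1)\cdots g(\mathsf A_k)\big]. \tag{4}$$
The map $g$ replaces each singular value $\sigma$ by $\sigma/(1+\sigma^2/L)$. It suppresses the large singular values created by $W$ and, for large $L$, changes the noise little.

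**Proposition 2 (A test that does not know the null).** *Take $N=\lfloor n/k\rfloor$, and let $\Delta_\ell$ be $\widehat Y(G_\ell)-\widehat Y(G_\ell')$ clipped to $[-L,L]$. The test that rejects when $|\sum_\ell\Delta_\ell|\ge L\sqrt{m/\alpha}$ has level at most $\alpha$ whenever $P=Q$.*

*Let $W$ be a dot-product null, and let $H$ have order $k\in\{3,4\}$ and $\operatorname{tr}H^k\ne0$. If $L\ge L_0(|\operatorname{tr}H^k|)$, $n\ge n_0(W,H,L)$ and $t\le t_0(H,L)$, the power is at least $1-\beta$ as soon as*
$$m\,t^k(\operatorname{tr}H^k)^2\ge CL^2(1/\alpha+1/\beta),$$
*where $C$ is an absolute constant.*

The condition $\operatorname{tr}H^k\neq0$ is automatic for $k=4$. The test costs $O(n^3)$ arithmetic operations per graph.

## 5 Rough nulls and second-order differences

Neither hypothesis of Corollary 1 can be dropped.

**Theorem 2 (Failure of the rate).**

*(i) There are a graphon $\frac14\le W\le\frac34$ whose eigenvalues are $r$-summable for every $r>1$, a planted bisection $H=\frac13s\otimes s$ of order $3$, and numbers $\delta_j\to0$ with the following property. For $\delta=\delta_j$ and every $n$,*
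$$m^*_{\rm un}\ge\frac{c\,j^2}{t+t^2},\qquad c=c(\alpha,\beta)>0 .$$

*(ii) There are a regular null of rank three and a degree-preserving difference of order $2$ such that $m^*_{\rm un}\asymp\max\{1,n/t^2\}$ for all large $n$ and small $\delta$.*

In (i), the null is a single fixed graphon, and the sample size diverges along a sequence on which $t$ tends to any chosen positive constant. Each vertex already takes part in a random number of weak bisections, so one more goes unnoticed. In (ii), a second-order difference is harder by a factor $n$, at fixed $t$, than any difference in Corollary 1. A lower order of visibility therefore need not mean a smaller sample size.

## 6 Related work

Ghoshdastidar et al. (2020) give minimax rates for aligned samples, and Ghoshdastidar et al. (2017) study one unaligned graph per group. The closest work is Dan (2026).

For one graph and an Erdős–Rényi null, signed triangles and $4$-cycles have been studied for block models (Banerjee and Ma, 2017; Bangachev and Bresler, 2025) and for geometric kernels (Bubeck et al., 2016; Mao et al., 2026; Luo, 2026; Huang and Li, 2026). There the null edge probability is a single number. Jin et al. (2021, 2023, 2025) count cycles after subtracting a fitted degree-corrected or mixed-membership model, and prove null limits and detection boundaries for one graph. Our problem requires control of the vanishingly small information in each of many graphs, under nulls of unbounded rank.

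Representations like (1) appear in Lei (2021). Lovász and Szegedy (2015) relate rooted densities to the symmetries of a graphon. The ridge leverage scores in our proof are borrowed from kernel regression (Alaoui and Mahoney, 2015).

## 7 Discussion and limitations

For hidden differences under a dot-product null, the unknown types cost only the projection (3), to leading order. Theorem 2(i) shows that under rougher nulls they can cost an unbounded factor.

**Limitations.** For non-constant nulls, the upper bounds concern a fixed graphon and hence dense graphs. The exact constant is for $t\to0$, and the test attaining it is tuned to $W$ and $H$. For the planted bisection under a constant null, the finite-sample lower bound of Dan (2026) has a better constant and a wider range of $t$ than Theorem 1(i).

## A Proofs

**Conventions.** Unless stated otherwise, $\mathbb E$ and $\|\cdot\|_2$ refer to the joint law of $(U,G)$ under the null, and $X=(X_1,\dots,X_n)$. For $e=\{i,j\}$ write $W_e=W(U_i,U_j)$, and likewise $H_e,h_e,q_e$. Put $Z_e=A_e-W_e$, $\xi_e=Z_e/\sqrt{q_e}$ and $x^S=\prod_{e\in S}x_e$. Given $U$, the variables $\xi^S$ are orthonormal. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

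### A.1 Preliminaries

Let $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This distance is subadditive over products and decreases under Markov kernels. A test with errors $(\alpha,\beta)$ separates $(P_0,P_0)$ from $(P_\delta,P_0)$, so
$$1-\alpha-\beta\le d_{\rm TV}(P_\delta^{\otimes m},P_0^{\otimes m})\le\min\Big\{\tfrac12\big(e^{m\chi^2(P_\delta\|P_0)}-1\big)^{1/2},\ \sqrt m\,d_{\rm H}(P_\delta,P_0)\Big\}. \tag{5}$$

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a function $f$ of independent variables,
$$\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_jf\le\sum_j\mathbb E(f-f_j)^2,$$
where $\operatorname{Var}_j$ is the variance in variable $j$ and $f_j$ is any function of the other variables.

The next lemma is a standard type of bound for degenerate U-statistics (Arcones and Giné, 1993). We include a proof with constants.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent. For $i\ne j$ let $\gamma_{ij}=\gamma_{ji}$ be a function of $(Y_i,Y_j)$ with $|\gamma_{ij}|\le1$ and $\mathbb E[\gamma_{ij}\mid Y_i]=0$. Then for $0\le u\le1/4$,*
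$$\mathbb E\exp\Big(\frac un\sum_{i<j}\gamma_{ij}\Big)\le(1-8u^2)^{-1/2}\le1+8u^2 .$$

*Proof.* For $\mathcal B\subseteq[n]$ let $S_j=\sum_{i\in\mathcal B}\gamma_{ij}$ if $j\notin\mathcal B$, and $S_j=0$ otherwise. The average of $2\sum_jS_j$ over all $\mathcal B$ is $\sum_{i<j}\gamma_{ij}$. By Jensen's inequality it suffices to bound $\mathbb E\exp(\frac{2u}n\sum_jS_j)$ for fixed $\mathcal B$.

Given $Y_{\mathcal B}$, the $S_j$ are independent and centred. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, followed by Jensen's inequality, gives the bound
$$\mathbb E\exp\Big(\frac{4u^2}{n^2}\sum_j\mathbb E[S_j^2\mid Y_{\mathcal B}]\Big)\le\max_j\mathbb E\,e^{4u^2S_j^2/n}.$$
Let $\zeta$ be an independent standard normal variable. Hoeffding's lemma, applied given $(Y_j,\zeta)$, yields
$$\mathbb E\,e^{4u^2S_j^2/n}=\mathbb E\,e^{\zeta S_j\sqrt{8u^2/n}}\le\mathbb E\,e^{4u^2\zeta^2}=(1-8u^2)^{-1/2}.\qquad\square$$

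For $k\in\{3,4\}$ and a bounded function $f$ on $[0,1]^k$, define the oracle cycle sum
$$Y_f=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}f(U_{i_1},\dots,U_{i_k})\,Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_ki_1}.$$

**Lemma A.2.** *Any partial sum of $Y_f$ over a fixed set of at most $\epsilon n^k$ tuples has second moment at most $\epsilon\|f\|_2^2$ and fourth moment at most $C\|f\|_\infty^4$, with $C$ absolute.*

*Proof.* Distinct cycles give orthogonal terms. Each cycle comes from at most $2k$ tuples, $q\le1/4$, and $2k\,4^{-k}\le1$, which gives the first bound. A product of four terms has mean zero unless each of its edges occurs at least twice. It then involves at most $2k$ vertices, and there are $O(n^{2k})$ such products. $\square$

### A.2 Proposition 1: hidden differences

We start with two facts. First, $T_W-T_W(I-T_W^2)^j\to T_W$ in Hilbert–Schmidt norm. The approximants are combinations of powers $T_W^{r+2}$, whose kernels $\langle X(x),T_W^rX(y)\rangle$ are rooted densities of paths. Hence $W(U_a,U_b)$ is a.s. a function of $(X_a,X_b)$, and it is $\mathcal I_k$-measurable for distinct $a,b\le k$.

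Second, gluing graphs along their roots multiplies rooted densities. Their span is therefore an algebra of bounded functions containing $1$, and it is dense in $L^2(\mathcal I_k)$.

**Proof of (i).** Let $w$ and $\tilde w$ be the kernels of $T_W^2$ and $T_H^2$. For $r\ge0$ put
$$J_r=\iint\tilde w(y,y')\,w(y,y')^r\,dy\,dy'=\int\Big\|\int H(x,y)\,X(y)^{\otimes r}\,dy\Big\|^2dx .$$
Polynomials in the bounded coordinates of $X(\cdot)$ are dense among the square-integrable functions of $X(\cdot)$. So $H$ is hidden if and only if every $J_r$ vanishes. Each $J_r$ is a term of (2) with $F=K_{2,r+1}$ and $|S|=2$. Thus order at least $3$ implies that $H$ is hidden.

Conversely, let $H$ be hidden. Given the types, the $U_i$ are independent and the factors $W_e$ are fixed. Integrating out a vertex of degree one in $S$ therefore gives zero. The only remaining sets with $1\le|S|\le4$ are triangles and $4$-cycles.

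The term of a $k$-cycle $C$ is $\mathbb E[H^Cf]$ with $f$ measurable for $\mathcal I_k$, and every rooted density occurs as such an $f$. These terms all vanish exactly when $\mathbb E[H^C\mid\mathcal I_k]=\bar h_k(\sqrt q)^C$ vanishes, that is, when $I_k=0$. Finally, $\operatorname{tr}H^4>0$ gives $I_4>0$. $\square$

**Proof of (ii).** If $T_WT_H\ne0$, the coefficient of $\delta^2$ in $\hom(C_4,W+\delta H)$ is
$$4\|T_WT_H\|_F^2+2\operatorname{tr}\big[(T_WT_H)^2\big]\ge2\|T_WT_H\|_F^2>0.$$
If $T_WT_H=0$, then $\hom(K_{2,r+1},W+\delta H)=\iint(w+\delta^2\tilde w)^{r+1}$. Its $\delta^2$ coefficient $(r+1)J_r$ is positive for some $r$. In both cases some density $\hom(F,\cdot)$ changes by an amount $\Delta_F$ with $|\Delta_F|\ge c\delta^2$ for small $\delta$. By Dan (2026, Theorem 3(iii)), a test with errors $(\alpha,\beta)$ exists once $n\ge v(F)$ and $nm\Delta_F^2\ge v(F)^2(1/\alpha+1/\beta)$. $\square$

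### A.3 Theorem 1(i) and (iii): the likelihood ratio

For hidden $H$, put $h_S=\mathbb E[h^S\mid X]$ and $\Xi_r=n^{-r/2}\sum_{|S|=r}h_S\,\xi^S$.

**Lemma A.3 (Expansion).** *Let $H$ be hidden of order $k$, let $t\le1/4$, and put $\Lambda=\mathbb E[\Xi_k\mid G]$. Then $\chi^2(P_\delta\|P_0)\le\frac12(4t)^k$ and*
$$\frac{dP_\delta}{dP_0}=1+t^{k/2}\Lambda+R,\qquad\mathbb E\Lambda=\mathbb ER=0,\qquad\mathbb ER^2\le(4t)^{k+1}. \tag{6}$$
*Moreover $\Lambda=\mathbb E[Y_{f_k}\mid G]$ for a fixed bounded $\mathcal I_k$-measurable function $f_k$, and $\mathbb EY_{f_k}^2\to I_k$ as $n\to\infty$.*

*Proof.* The likelihood ratio of $(U,G)$ is $\prod_e(1+\delta h_e\xi_e)$. Under the null, $G$ and $U$ are independent given $X$, and $\xi$ is a function of $(X,G)$. Hence the likelihood ratio of $(X,G)$ is $\sum_rt^{r/2}\Xi_r$, and $dP_\delta/dP_0$ is its conditional mean given $G$. The $\Xi_r$ are orthogonal and $\Xi_0=1$. Since $h_S=0$ when $S$ has a vertex of degree one, $\Xi_1=\Xi_2=0$, and $\Xi_3,\Xi_4$ are sums over cycles.

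*The tail.* Let $U'$ be a conditionally independent copy of $U$ given $X$, and let $\gamma_e=h_e(U)h_e(U')$. Then $h_S^2=\mathbb E[\gamma^S\mid X]$. Because $H$ is hidden, Lemma A.1 applies given $X$, with $Y_i=(U_i,U_i')$. Therefore
$$\sum_{r\ge0}4^{-r}\,\mathbb E\Xi_r^2=\mathbb E\prod_e\Big(1+\frac{\gamma_e}{4n}\Big)\le\frac32 .$$
It follows that
$$\sum_{r\ge j}t^r\,\mathbb E\Xi_r^2\le\tfrac12(4t)^j\qquad(j\ge1). \tag{7}$$

*The projection.* Let $C$ be a cycle of length $r\in\{3,4\}$, with latent positions $U_C$. For any edge set $F$,
$$\mathbb E[\xi^CA^F\mid U_C]=\mathbf 1\{C\subseteq F\}\,(\sqrt q)^C\,\mathbb E[W^{F\setminus C}\mid U_C],$$
which is an $\mathcal I_r$-measurable function of $U_C$. The monomials $A^F$ span all functions of $G$, so
$$\mathbb E[h_C\xi^C\mid G]=\mathbb E[h^C\xi^C\mid G]=\mathbb E[\bar h_r(U_C)\,\xi^C\mid G].$$
The function $\bar h_r$ is invariant under the symmetries of the cycle. Hence $n^{-r/2}\sum_C\bar h_r(U_C)\xi^C=Y_{f_r}$, where
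$$f_r=\frac1{2r}\,\mathbb E\big[(H/q)^C\,\big|\,\mathcal I_r\big]$$
is bounded. There are $(1+o(1))n^r/(2r)$ cycles, so $\mathbb EY_{f_r}^2\to I_r$. If $k=4$, then $\bar h_3=0$ and $\mathbb E[\Xi_3\mid G]=0$. All claims now follow from (7), since conditional expectation contracts $L^2$. $\square$

**Proof of Theorem 1(i).** Combine Lemma A.3 with (5). $\square$

**Proof of Theorem 1(iii).** Reveal $X$. The likelihood ratio of the aligned sample is then the average of $\prod_{\ell\le m}\prod_e(1+\delta h_e\xi_e^\ell)$ over $U$ given $X$. For $mt\le1/4$, Lemma A.1 bounds its second moment by
$$\mathbb E\prod_e(1+\delta^2\gamma_e)^m\le\mathbb E\exp\Big(\frac{mt}n\sum_e\gamma_e\Big)\le1+8m^2t^2.$$
The total variation distance is thus at most $\sqrt2\,mt$, which gives the lower bound.

For the upper bound, let $S=\sum_e\sum_{\ell\ne\ell'}(A_e^\ell-A_e'^{\,\ell})(A_e^{\ell'}-A_e'^{\,\ell'})$ and $\Sigma=\delta^2\sum_eH_e^2$. Dan (2026, proof of Proposition 4) computes
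$$\mathbb E[S\mid U]=m(m-1)\Sigma,\qquad\operatorname{Var}(S\mid U)\le2m(m-1)^2\Sigma+\tbinom n2\tbinom m2,$$
with $\Sigma=0$ under any graphon null. So rejecting when $S\ge mn/\sqrt\alpha$ has level at most $\alpha$.

Under the alternative, $\Sigma/(nt)=n^{-2}\sum_eH_e^2\to\|H\|_2^2/2$ in probability. For $m=\lceil C/t\rceil$, the conditional mean is then of order $Cmn$, and the conditional standard deviation is $O(mn+m\sqrt{Cn})$. Chebyshev's inequality gives power $1-\beta$ for large $C$ and $n$. $\square$

### A.4 Shrunken cycles and oracle cycles

We use the notation of Section 4, and give each vertex $i\in\bigcup_aV_a$ a mark $\omega_i\in[0,1]$. We assume that the pairs $(U_i,\omega_i)$ are independent, with $U_i$ uniform. Given all these pairs, the edges between the blocks are independent $\operatorname{Bern}(W_e)$. Write $\mathbb E_U$ for this conditional expectation. Put
$$\mathsf P_a=\mathbb E_U\mathsf A_a,\qquad\mathsf Z_a=\mathsf A_a-\mathsf P_a,\qquad D_a=\operatorname{diag}(\omega_i)_{i\in V_a},$$
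$$\widehat Y=\operatorname{tr}\prod_{a=1}^kD_a\,g(\mathsf A_a),\qquad Y=\operatorname{tr}\prod_{a=1}^kD_a\mathsf Z_a .$$

**Lemma A.4 (Oracle comparison).** *Let $W$ satisfy (1), let $k\in\{3,4\}$ and let $L\ge1$. Then*
$$\operatorname{Var}(\widehat Y-Y)\le C/L+\epsilon_N,\qquad(\mathbb E\widehat Y)^2\le\epsilon_NN .$$
*Here $C$ is absolute, and the sequence $\epsilon_N\to0$ depends only on $W$ and $L$.*

*Proof.* We write $\lesssim$ for inequalities up to a factor depending only on $L$. Note that $\|g(B)\|\le\sqrt L/2$ and $g(B^\top)=g(B)^\top$. Since $W$ is symmetric, each statement below about columns also holds for rows. Put $\mathsf M_a=\mathbb E_Ug(\mathsf A_a)$. In Steps 1 and 2 we drop the index $a$.

*Step 1: leverage scores.* Let $\Pi=\mathsf P^\top(I+\mathsf P\mathsf P^\top)^{-1}\mathsf P$ and $\lambda_j=\Pi_{jj}$. We claim that
$$\mathbb E\sum_j\lambda_j^2\to0. \tag{8}$$
Write $\mathsf P=N^{-1/2}\Phi\Psi^*$, where $\Phi$ has rows $\phi(U_i)$ and $\Psi$ has rows $\psi(U_j)$. Both have Frobenius norm at most $\Gamma\sqrt N$, so
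$$\|\mathsf P\|_*\le\Gamma^2\sqrt N. \tag{9}$$
Let $\Sigma=\mathbb E[\psi(U_1)\otimes\psi(U_1)]$ and $\Sigma_N=\Psi^*\Psi/N$. Since $\psi(U_1)\perp\ker\Sigma$ a.s., we may project $\phi$ onto $(\ker\Sigma)^\perp$ and assume that $\Sigma$ is injective.

Fix $\eta>0$ and let $\mathsf S=(\Sigma_N+\eta)^{-1}$. Let $\mathsf Q=\mathsf P^\top(I+\mathsf P\mathsf P^\top)^{-1}$, so that $\|\mathsf Q\|\le1$ and $\|\Pi\|\le1$. Inserting $I=\Sigma_N\mathsf S+\eta\mathsf S$ between $\Phi$ and $\Psi^*$ gives
$$\Pi=\big(N^{-1}\Pi\Psi\mathsf S+N^{-1/2}\mathsf Q\Phi\,\eta\mathsf S\big)\Psi^* .$$
For any $B$, the diagonal of $B\Psi^*$ has Euclidean norm at most $\Gamma\|B\|_F$. Hence
$$\Big(\sum_j\lambda_j^2\Big)^{1/2}\le\frac{\Gamma^2}{\eta\sqrt N}+\Gamma\Big(\frac1N\sum_i\|\eta\mathsf S\phi(U_i)\|^2\Big)^{1/2}.$$
Since $\mathbb E\|\Sigma_N-\Sigma\|_F^2\le\Gamma^4/N$, we obtain
$$\limsup_N\mathbb E\sum_j\lambda_j^2\le\Gamma^2\,\mathbb E\|\eta(\Sigma+\eta)^{-1}\phi(U_1)\|^2 .$$
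As $\eta\to0$, the contractions $\eta(\Sigma+\eta)^{-1}$ tend strongly to zero, because $\Sigma$ is injective. Dominated convergence proves (8).

*Step 2: removing a column.* Write $\mathsf A=[\mathsf A',\mathbf x]$, where $\mathbf x=\mathbf p+\mathbf z$ is column $j$ and $\mathbf p=\mathbb E_U\mathbf x$. Then $\|\mathbf x\|,\|\mathbf p\|\le1$. Conditionally, $\mathbf z$ is independent of $\mathsf A'=\mathsf P'+\mathsf Z'$ and has covariance at most $I/N$.

Put $\mathsf R=(I+\mathsf A'\mathsf A'^\top/L)^{-1}$ and $\vartheta=(1+\mathbf x^\top\mathsf R\mathbf x/L)^{-1}\in(0,1]$. The Sherman–Morrison formula gives
$$g(\mathsf A)=\Big[\,g(\mathsf A')-\frac\vartheta L\,\mathsf R\mathbf x\mathbf x^\top g(\mathsf A'),\ \ \vartheta\mathsf R\mathbf x\,\Big]. \tag{10}$$
We use the ridge identity $\mathbf p^\top\mathsf R\mathbf p=\min_{\mathbf w}\{\|\mathbf p-\mathsf A'\mathbf w\|^2+L\|\mathbf w\|^2\}$. Since $\mathbb E_U\|\mathsf Z'\mathbf w\|^2\le\|\mathbf w\|^2$,
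$$\mathbb E_U\,\mathbf p^\top\mathsf R\mathbf p\le(1+L)\min_{\mathbf w}\big\{\|\mathbf p-\mathsf P'\mathbf w\|^2+\|\mathbf w\|^2\big\}=(1+L)\,y,$$
where $y=\mathbf p^\top(I+\mathsf P'\mathsf P'^\top)^{-1}\mathbf p\le1$. Also $\lambda_j=y/(1+y)$, so $y\le2\lambda_j$. The identity $\mathsf R=\mathsf R^2+g(\mathsf A')g(\mathsf A')^\top/L$ now yields
$$\mathbb E_U\big(\|\mathsf R\mathbf p\|^2+\|g(\mathsf A')^\top\mathbf p\|^2\big)\lesssim\lambda_j. \tag{11}$$

For a unit vector $\mathbf v$ we have $|\mathbb E_U[\vartheta\langle\mathbf v,\mathbf z\rangle\mid\mathsf A']|\le N^{-1/2}$. Thus $\|\mathbb E_U[\vartheta\mathsf R\mathbf z]\|\le N^{-1/2}$, and by (10) and (11) column $j$ of $\mathsf M$ satisfies
$$\|\mathsf M_{\cdot j}\|^2\lesssim\lambda_j+1/N. \tag{12}$$

Let $\mathsf M^-$ be $\mathsf M$ without column $j$, and let $\mathsf M'=\mathbb E_Ug(\mathsf A')$. By (10), $\|\mathsf M^--\mathsf M'\|_F\le1$. Let $B$ be a conditionally deterministic matrix with singular value decomposition $\sum_r\sigma_r\mathbf u_r\mathbf v_r^\top$. Again by (10),
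$$\big|\operatorname{tr}[(\mathsf M^--\mathsf M')B]\big|\le\sum_r\sigma_r\,\mathbb E_U\big[\langle\mathbf u_r,g(\mathsf A')^\top\mathbf x\rangle^2+\langle\mathbf v_r,\mathsf R\mathbf x\rangle^2\big].$$
Substitute $\mathbf x=\mathbf p+\mathbf z$. The cross terms vanish, and $\mathbf z$ contributes $\lesssim1/N$ to each expectation. Bessel's inequality and (11) bound the contribution of $\mathbf p$. Therefore
$$\big|\operatorname{tr}[(\mathsf M^--\mathsf M')B]\big|\lesssim\|B\|\,\lambda_j+\|B\|_*/N. \tag{13}$$

*Step 3: the conditional mean.* The blocks $\mathsf A_a$ are conditionally independent, so $\mu:=\mathbb E_U\widehat Y=\operatorname{tr}\prod_aD_a\mathsf M_a$. For $j\in V_a$, let $\kappa_j$ be the sum of $1/N$, its column score in $\mathsf P_{a-1}$ and its row score in $\mathsf P_a$. Put $\bar\kappa=N^{-1}\sum_j\kappa_j$, summing over all $kN$ vertices. By (8) and (12),
$$\mathbb E\sum_j\kappa_j^2\to0,\qquad N\bar\kappa^2\le k\sum_j\kappa_j^2,\qquad1+\max_a\|\mathsf M_a\|_F^2\lesssim N\bar\kappa. \tag{14}$$
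In particular $|\mu|\lesssim\|\mathsf M_1\|_F\|\mathsf M_2\|_F\lesssim N\bar\kappa$, so $\mathbb E\mu^2=o(N)$. This is the second claim of the lemma.

Now take a vertex $j$, say in $V_2$. Let $\mathsf K=D_3\mathsf M_3\cdots D_k\mathsf M_kD_1$, and let $D_2'$ be $D_2$ without index $j$. Define $\mathsf M_1^-,\mathsf M_1'$ by removing column $j$, and $\mathsf M_2^-,\mathsf M_2'$ by removing row $j$. Then
$$\mu=\operatorname{tr}(\mathsf M_1^-D_2'\mathsf M_2^-\mathsf K)+\omega_j\,(\mathsf M_2)_{j\cdot}\,\mathsf K\,(\mathsf M_1)_{\cdot j},$$
while $\mu_j:=\operatorname{tr}(\mathsf M_1'D_2'\mathsf M_2'\mathsf K)$ does not depend on $(U_j,\omega_j)$.

The second term of $\mu$ is $\lesssim\kappa_j$ in absolute value, by (12). In the first term, replace $\mathsf M_1^-$ by $\mathsf M_1'$ and then $\mathsf M_2^-$ by $\mathsf M_2'$. The two errors are bounded by (13), with $B=D_2'\mathsf M_2^-\mathsf K$ and $B=\mathsf K\mathsf M_1'D_2'$. Each $B$ has $\|B\|\lesssim1$. Each is also a product of two matrices with squared Frobenius norm $\lesssim N\bar\kappa$, so $\|B\|_*\lesssim N\bar\kappa$. Hence $|\mu-\mu_j|\lesssim\kappa_j+\bar\kappa$. By Efron–Stein and (14),
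$$\operatorname{Var}\mu\lesssim\mathbb E\sum_j\kappa_j^2\to0. \tag{15}$$

*Step 4: the noise is flat.* Let $\mathsf E_a=g(\mathsf A_a)-\mathsf M_a$. Call a random $N\times N$ matrix $\mathsf X$ *flat* if $\mathbb E_U\langle B,\mathsf X\rangle^2\le4\|B\|_F^2/N$ for every fixed $B$. Applied entry by entry, this implies that $\mathbb E_U\|\mathsf XB\|_F^2$ and $\mathbb E_U\|B\mathsf X\|_F^2$ are at most $4\|B\|_F^2$. Clearly $\mathsf Z_a$ is flat. We show that $\mathsf E_a$ is flat.

Write $\widetilde B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ and $\mathcal R=(\widetilde{\mathsf A}-\mathrm i\sqrt L)^{-1}$. Then $\|\mathcal R\|\le L^{-1/2}$, and the off-diagonal blocks of $L\mathcal R$ are $g(\mathsf A)$ and its transpose. So $\langle B,g(\mathsf A)\rangle=\frac L2\operatorname{tr}(\widetilde B\mathcal R)$.

Flipping the edge $ij$ adds $\mathsf J=\pm N^{-1/2}(e_ie_j^\top+e_je_i^\top)$ to $\widetilde{\mathsf A}$. The new resolvent $\mathcal R'$ satisfies
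$$\mathcal R'-\mathcal R=-\mathcal R(\mathsf J-\mathsf J\mathcal R'\mathsf J)\mathcal R .$$
Let $\Omega=\frac L2\mathcal R\widetilde B\mathcal R$, so that $\|\Omega\|_F\le\|B\|_F$. The flip changes $\langle B,g(\mathsf A)\rangle$ by at most
$$2N^{-1/2}\big(|\Omega_{ij}|+|\Omega_{ji}|\big)+N^{-1}\big(|\Omega_{ii}|+|\Omega_{jj}|\big).$$
The squares of these bounds sum over the $N^2$ edges to at most $16\|B\|_F^2/N$. A Bernoulli variable has variance at most $1/4$, so Efron–Stein gives flatness.

*Step 5: the noise is close to $\mathsf Z$.* The resolvent identity and (9) give
$$\|g(\mathsf A)-g(\mathsf Z)\|_*\le2\|\mathsf P\|_*\le2\Gamma^2\sqrt N .$$
The same difference has operator norm at most $\sqrt L$, so its squared Frobenius norm is at most $2\Gamma^2\sqrt{LN}$.

Comparing singular values gives $\|g(\mathsf Z)-\mathsf Z\|_F^2\le\operatorname{tr}[(\mathsf Z\mathsf Z^\top)^2]/(4L)$. This trace has mean at most $2N$, since only terms with a repeated row or column index contribute. Subtracting a conditional mean lowers the second moment, so
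$$N^{-1}\,\mathbb E\|\mathsf E_a-\mathsf Z_a\|_F^2\le N^{-1}\,\mathbb E\|g(\mathsf A_a)-\mathsf Z_a\|_F^2\le1/L+o(1). \tag{16}$$

*Step 6: conclusion.* Expand $\widehat Y$ using $g(\mathsf A_a)=\mathsf M_a+\mathsf E_a$. The term with only $\mathsf M$ factors is $\mu$.

Consider a term that contains both an $\mathsf E_b$ and an $\mathsf M_a$. Flatness of $\mathsf E_b$ bounds its conditional second moment by $4/N$ times the expected squared Frobenius norm of the product of the other factors. Remove those factors from the two ends, by flatness or by their operator norm, until only $\mathsf M_a$ remains. The result is $\lesssim\|\mathsf M_a\|_F^2/N\lesssim\bar\kappa$, whose mean tends to zero.

Finally, $\operatorname{tr}\prod_aD_a\mathsf E_a-Y$ telescopes into $k$ traces, each with one factor $\mathsf E_a-\mathsf Z_a$ and $k-1$ flat factors. The same argument and (16) bound the second moment of each by $4^{k-1}/L+o(1)$. Thus $\mathbb E(\widehat Y-Y-\mu)^2\le C/L+o(1)$. Together with (15) this proves the first claim. None of the bounds depends on the law of the marks. $\square$

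**Lemma A.5 (Oracle sums can be recovered).** *If $W$ satisfies (1) and $f$ is bounded and $\mathcal I_k$-measurable, then $\|Y_f-\mathbb E[Y_f\mid G]\|_2\to0$.*

*Proof.* The norm in question is the distance from $Y_f$ to the linear space of functions of $G$. By Lemma A.2 and density, we may assume that $f$ is the rooted density of one graph $F$. Let $F$ have $v\ge1$ unrooted vertices, adding an isolated one if necessary.

*Reduction to blocks.* Choose $J+1$ disjoint blocks of $N=\lfloor n/(J+1)\rfloor$ vertices, and reserve one block $V_0$. All but a fraction $O(1/J)+o(1)$ of the tuples lie in $k$ distinct unreserved blocks. By Lemma A.2, and since $J$ is arbitrary, it suffices to treat
$$Y^\circ=N^{-k/2}\sum_{(i_1,\dots,i_k)\in V_1\times\dots\times V_k}f(U_{i_1},\dots,U_{i_k})\,Z_{i_1i_2}\cdots Z_{i_ki_1}$$
for fixed distinct unreserved blocks $V_1,\dots,V_k$.

*Estimating the weights.* Place $M=\lfloor N/v\rfloor$ disjoint copies of the unrooted vertex set of $F$ in $V_0$. For copy $l$, let $\iota_l$ indicate that $G$ contains all edges of $F$ between unrooted vertices. For $i\in V_a$, let $\omega_i^l$ indicate that $i$ is adjacent to every vertex of copy $l$ that represents a neighbour of root $a$.

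Given $U_{i_1},\dots,U_{i_k}$, the variables $\iota_l\prod_a\omega^l_{i_a}$, $l\le M$, are i.i.d. Bernoulli with mean $f$. They use only edges that meet $V_0$. Given $U$ and those edges, the cycle products in $Y^\circ$ remain orthogonal. So, with $Y^l$ and $\widehat Y^l$ built from the marks $\omega^l$,
$$\Big\|Y^\circ-\frac1M\sum_l\iota_lY^l\Big\|_2^2\le\frac1M .$$

*Estimating the residuals.* Condition on the latent positions of copy $l$ and the edges inside it. The marks $\omega^l$ then satisfy the assumptions of Lemma A.4, and $Y^l$ has mean zero. Let $b_l$ be the conditional mean of $\widehat Y^l$. The lemma gives
$$\|\widehat Y^l-Y^l-b_l\|_2^2\le C/L+\epsilon_N,\qquad b_l^2\le\epsilon_NN.$$
The variables $\iota_lb_l$ are i.i.d., so
$$\Big\|\frac1M\sum_l\iota_l(\widehat Y^l-Y^l)-\mathbb E[\iota_1b_1]\Big\|_2\le(C/L+\epsilon_N)^{1/2}+(\epsilon_NN/M)^{1/2}.$$
The variable $M^{-1}\sum_l\iota_l\widehat Y^l-\mathbb E[\iota_1b_1]$ is a function of $G$, and $N/M\to v$. Let $n\to\infty$ and then $L\to\infty$. $\square$

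### A.5 Theorem 1(ii) and Corollary 1: the exact constant

**Proof of Theorem 1(ii).** Lemmas A.2, A.3 and A.5 give
$$\mathbb E\Lambda^2\to I_k>0,\qquad\mathbb E\Lambda^4=O(1). \tag{17}$$
Take any sequence with $n\to\infty$, $t\to0$ and $mI_kt^k\to a\in(0,\infty)$. We show that the best power at level $\alpha$ tends to
$$\mathbb P\big(\mathcal N(0,1)>z_\alpha-\sqrt{a/2}\big). \tag{18}$$
This suffices. Indeed, (18) is strictly increasing in $a$ and equals $1-\beta$ at $a=2(z_\alpha+z_\beta)^2$, and the best power is monotone in $m$.

*Local asymptotic normality.* Put $S=t^{k/2}\sum_\ell\Lambda(G_\ell)$ and $S'=t^{k/2}\sum_\ell\Lambda(G_\ell')$. Under $(P_0,P_0)$, (17) and Lyapunov's theorem show that $S$ and $S'$ converge to independent $\mathcal N(0,a)$ variables. By (17), also $t^k\sum_\ell\Lambda(G_\ell)^2\to a$ and $t^{k/2}\max_\ell|\Lambda(G_\ell)|\to0$ in probability.

For $\theta\in[0,1]$ let $P^\theta=P_{\theta^{1/k}\delta}$. By (6), its likelihood ratio is $1+\theta t^{k/2}\Lambda+R_\theta$, with $\mathbb ER_\theta=0$ and $m\,\mathbb ER_\theta^2=O(t)$. So $\sum_\ell R_\theta(G_\ell)$ and $\sum_\ell R_\theta(G_\ell)^2$ tend to zero in probability. Expanding the logarithm gives
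$$\sum_\ell\log\frac{dP^\theta}{dP_0}(G_\ell)=\theta S-\frac{\theta^2a}2+o_P(1).$$
By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the law of the sample under $(P^\theta,P^{\theta'})$ is contiguous to its law under $(P_0,P_0)$. Under that law, $(S,S')$ tends to $\mathcal N((\theta a,\theta'a),\operatorname{diag}(a,a))$.

*No test does better.* The pair $(P^{1/2},P^{1/2})$ is a graphon null. The log-likelihood ratio of $(P_\delta,P_0)$ against it is $\frac12(S-S')-\frac a4+o_P(1)$. Its limit is $\mathcal N(-a/4,a/2)$ under this null and $\mathcal N(a/4,a/2)$ under the alternative. The Neyman–Pearson lemma bounds the limiting power by (18).

*A test that attains it.* Let $\Delta_\ell=t^{k/2}(\Lambda(G_\ell)-\Lambda(G_\ell'))$. Reject when $\sum_\ell\Delta_\ell$ exceeds the conditional $(1-\alpha)$-quantile of $\sum_\ell\pm\Delta_\ell$ under independent uniform signs. If $P=Q$, the $\Delta_\ell$ are independent and symmetric, so the level is at most $\alpha$.

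Under $(P_0,P_0)$, and by contiguity under the alternative, $\sum_\ell\Delta_\ell^2\to2a$ and $\max_\ell|\Delta_\ell|\to0$ in probability. By Lindeberg's theorem the quantile tends to $z_\alpha\sqrt{2a}$. Under the alternative $\sum_\ell\Delta_\ell\to\mathcal N(a,2a)$, so the power tends to (18). $\square$

**Remark A.6 (Sparse constant nulls).** Let $W\equiv p_n$ with $nq\ge1$, and let $H=\sqrt q\,h$ for a fixed degree-preserving $h$. Then $\Lambda=\Xi_k$ and $\mathbb E\Lambda^2\to I_k=(\operatorname{tr}h^k)^2/(2k)$.

For $r\ge2$ we have $|\mathbb E\xi_e^r|\le q^{1-r/2}$. Four cycles that contribute to $\mathbb E\Lambda^4$ have a union with $v\le2k$ vertices and at least $v$ edges. For each $v$, they contribute $O((nq)^{v-2k})=O(1)$ in total. So (17) holds, and the proof above applies unchanged.

**Proof of Corollary 1.** The lower bound on $m^*_{\rm un}$ is Theorem 1(i). By Theorem 1(ii), there are $C,n_0,t_0$ such that $m^*_{\rm un}\le Ct^{-k}$ for $n\ge n_0$ and $t\le t_0$.

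For $t>t_0$ let $n'=\lfloor t_0/\delta^2\rfloor$. If $\delta$ is small, then $n'\ge n_0$ and $n'\delta^2\in[t_0/2,t_0]$. Under any graphon, each graph contains at least $\lfloor t/t_0\rfloor$ independent induced subgraphs on $n'$ vertices. At most $C(2/t_0)^k$ such subgraphs per group are needed. This gives the upper bound and the claim about one graph. The ratio follows from Theorem 1(iii). $\square$

### A.6 Proposition 2: the explicit test

If $P=Q$, the $\Delta_\ell$ are independent, centred and bounded by $L$. Chebyshev's inequality gives the level.

Let $Y,Y'$ be the oracle traces of Lemma A.4 for $G_1,G_1'$, with all marks equal to $1$. Clipping is $1$-Lipschitz and moves a number $x$ by at most $x^2/L$. Under $(P_0,P_0)$, Lemmas A.2 and A.4 therefore give
$$\|\Delta_1-(Y-Y')\|_2\le CL^{-1/2}+o(1).$$
Let $\Xi_k$ be computed from the first graph. Then $\|\Xi_k\|_2\le1$, and orthonormality of the $\xi^S$ gives
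$$\mathbb E[(Y-Y')\,\Xi_k]=(N/n)^{k/2}\operatorname{tr}H^k .$$
By (6), the mean of $\Delta_1$ under $(P_\delta,P_0)$ is
$$t^{k/2}\,\mathbb E[\Delta_1\Xi_k]+\mathbb E[\Delta_1R]=t^{k/2}\Big(k^{-k/2}\operatorname{tr}H^k+O(L^{-1/2})+O(L\sqrt t)+o(1)\Big),$$
with absolute implied constants. Under the stated conditions its absolute value is at least $\frac12(t/k)^{k/2}|\operatorname{tr}H^k|$. The variance of $\sum_\ell\Delta_\ell$ is at most $mL^2$, and Chebyshev's inequality gives the power. $\square$

### A.7 Theorem 2: failure of the rate

**Proof of (i).** Let $\varphi(x)=(8\sin x-\sin2x)/6$. Its derivative is $1-\frac23(1-\cos x)^2$, so
$$|\varphi|\le\tfrac32,\qquad|\varphi(x)|\le2|x|,\qquad|\varphi'(x)-1|\le x^4 .$$
Put $\epsilon_j=2^{-j}/6$ and $a_j=j/d_j$, where the large integers $d_j$ are chosen below.

*Construction.* A latent position consists of a uniform sign $s$ and vectors $\chi_j\in\{0,\pm1\}^{d_j}$, $j\ge1$, all independent. To draw $\chi_j$, first draw a length $\nu_j\in\{0,\dots,d_j\}$ with $\mathbb P(\nu_j=r)\propto\min(r,d_j-r)^2$. The first $\nu_j$ entries are independent uniform signs and the rest are zero. With primes marking the second position, set
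$$K_j=a_j\langle\chi_j,\chi_j'\rangle,\qquad W_j=\epsilon_j\,\varphi(K_j/\epsilon_j),\qquad W=\tfrac12+\sum_jW_j,\qquad H=\tfrac13ss',\qquad\delta_j=3a_j .$$
Then $\frac14\le W\le\frac34$ and $|H|\le\sqrt q$. Since $W$ does not involve $s$, the difference is hidden. Its order is $3$ because $\operatorname{tr}H^3\ne0$.

*Eigenvalues.* The pointwise power $K_j^r$ is a positive semidefinite kernel of finite rank whose diagonal is at most $j^r$. Its trace norm is thus at most $j^r$. Since $\varphi$ is entire, $\|T_{W_j}\|_*$ is bounded by a constant that depends on $j$ but not on $d_j$. On the other hand,
$$\|T_{W_j}\|\le2\|K_j\|_2\le2j/\sqrt{d_j}.$$
The Schatten $r$-norm of an operator $T$ is at most $\|T\|_*^{1/r}\|T\|^{1-1/r}$. For large $d_j$, the Schatten $(1+1/j)$-norm of $T_{W_j}$ is therefore at most $2^{-j}$. Summing over $j$ shows that $T_W$ has finite Schatten $r$-norm for every $r>1$.

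*Absorbing the difference.* Fix $j$. Let $W^+$ be obtained from $W$ by inserting $s$ at the front of $\chi_j$ and dropping its last entry, which is a.s. zero. The new vector has the law of $\chi_j$ with length $\nu_j+1$ in place of $\nu_j$.

The weights $\min(r,d_j-r)^2$ sum to at least $cd_j^3$, and their square roots have increments at most $1$. So the laws of $\nu_j$ and $\nu_j+1$ have squared Hellinger distance at most $C/d_j^2$. With $t=n\delta_j^2$, this gives
$$d_{\rm H}^2\big(\mathbb G(n,W^+),P_0\big)\le Cn/d_j^2\le Ct/j^2 .$$

The insertion replaces $K_j$ by $K_j+a_jss'$, so
$$|W^+-W-\delta_jH|\le a_j\,\epsilon_j^{-4}\,(|K_j|+a_j)^4.$$
Khintchine's inequality gives $\mathbb EK_j^8\le Ca_j^8d_j^4=Cj^4a_j^4$. Hence
$$\|W^+-W-\delta_jH\|_2^2\le C\epsilon_j^{-8}j^4a_j^6\le a_j^4/j^2$$
once $d_j$ is large. We also take $d_j$ large enough that $\delta_j\le2^{-j}$. Using the same latent positions for both graphons, and $\frac14\le W^+\le\frac34$, we get
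$$d_{\rm H}^2\big(P_{\delta_j},\mathbb G(n,W^+)\big)\le Cn^2a_j^4/j^2\le Ct^2/j^2 .$$
The triangle inequality and (5) finish the proof. $\square$

**Proof of (ii).** A latent position consists of independent variables $\theta,\zeta,s$, where $\zeta$ and $s$ are uniform signs. The variable $\theta$ has density $\pi=b^4$, where $b\ge0$ is smooth, even and supported in $[-\frac18,\frac18]$. Let
$$W=\tfrac12+\theta\zeta'+\zeta\theta',\qquad H=\tfrac15(s\zeta'+\zeta s').$$
The null is regular of rank three, and $H$ preserves degrees. The type is equivalent to $(\theta,\zeta)$. We have $\mathbb E[H(U_1,U_2)\mid X_1,X_2]=0$, so all first-order terms in (2) vanish. But $\mathbb E[H(U_1,U_2)\mid U_1,X_2]=s_1\zeta_2/5\ne0$, so $H$ is not hidden. By Proposition 1, the order is $2$ and $m^*_{\rm un}\le1+C/(n\delta^4)$.

For the lower bound, note that $W+\delta H$ is $W$ with $\theta$ replaced by $\theta+\delta s/5$. That variable has density $\pi_\delta(x)=\frac12\pi(x+\delta/5)+\frac12\pi(x-\delta/5)$. Since $|\pi''|\le Cb^2$ and $b$ is Lipschitz,
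$$|\pi_\delta-\pi|\le C\delta^2(b^2+\delta^2).$$
Where $b\ge\delta$, bound $|\sqrt{\pi_\delta}-\sqrt\pi|$ by $|\pi_\delta-\pi|/\sqrt\pi$. Elsewhere, bound it by $|\pi_\delta-\pi|^{1/2}$. Both bounds are $O(\delta^2)$, and the supports are bounded. Hence $d_{\rm H}^2(P_\delta,P_0)\le Cn\delta^4$, and (5) gives $m^*_{\rm un}\ge c/(n\delta^4)=cn/t^2$. $\square$

### A.8 What is not proved

- *Sparse non-constant nulls.* Only the lower bounds of Theorem 1 are proved there.
- *Constant signal-to-noise ratio.* For fixed $t$ we determine the order of the sample size, but not the optimal power or the sharp one-graph threshold.
- *The boundary of the class of nulls.* Trace-class graphons without a bounded factorization (1) are covered neither by Theorem 1(ii) nor by Theorem 2(i).
- *Orders one and two.* We give a general upper bound and one example where it is tight, but no general formula.
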